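# Worst Case Accuracy of Smooth Non-asymptotic Coding Bounds for IID Sources With Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-uniform independent and identically distributed (IID) source with a finite alphabet, let $R_n(\epsilon)$ be the minimum rate of fixed rate coding at block length $n$ and error probability $\epsilon$. Let $e^b$ be the ratio of the largest to the smallest letter probability. The non-asymptotic equipartition property (NEP) of Yang and Meng gives upper and lower bounds on $nR_n(\epsilon)$ whose gap grows with $n$. We determine how far this gap can be reduced, in the worst case, by bounds that are smooth in $\epsilon$.

An exact form of the NEP is derived first. It yields a converse and an achievability bound for every $n$ and every $0<\epsilon<1$, both given by one-dimensional integrals involving only the Rényi entropies. When $\epsilon\le 1/2$ and the optimal code contains at most half of all sequences, the two bounds differ by at most $g(b)+O(n^{-1/2})$ nats, where
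$$g(b)=\ln\frac{e^b-1}{b}-1+\frac{b}{e^b-1}\le \frac{b^2}{8}$$
and the remainder is explicit and independent of $\epsilon$.

A matching lower bound is then proved. Consider converses whose second derivative in $\epsilon$ is bounded below by $-o(n)$ on a fixed closed subinterval of $(0,1/2]$; the new converse is one of them. For every alphabet size and every $b$, there is a source for which each such converse misses $nR_n(\epsilon)$ by at least $g(b)-o(1)$ somewhere on that interval.

For independent bounded log-likelihood ratios, not necessarily identically distributed, we also give a closed Gaussian formula for the Neyman–Pearson tradeoff. Its error is quadratic in the range of one summand when the tilting parameter lies in $[0,1]$.

## I. Introduction

Let $X=\{X_i\}_{i=1}^\infty$ be an IID source with finite alphabet $\mathcal X$, entropy $H(X)$, and a probability mass function $p$ that is positive and not uniform. The minimum rate of fixed rate coding is
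$$R_n(\epsilon)\triangleq\min\Big\{\tfrac1n\ln|\mathcal A|:\ \mathcal A\subseteq\mathcal X^n,\ \Pr\{X^n\notin\mathcal A\}\le\epsilon\Big\}.$$
All quantities are in nats, and $Q$ denotes the standard Gaussian tail function.

The NEP of Yang and Meng [1] places $\Pr\{-\frac1n\ln p(X^n)>H(X)+\delta\}$ between two explicit multiples of $e^{-nr_X(\delta)}$, where
$$r_X(\delta)=\sup_{\lambda\ge0}\Big[\lambda(H(X)+\delta)-\ln\sum_x p^{1-\lambda}(x)\Big].$$
Its proof applies the Berry–Esseen theorem to a tilted source. From the NEP they derive bounds on $R_n(\epsilon)$ for error probabilities ranging from constant to exponentially small.

However, the two bounds on $nR_n(\epsilon)$ in [1, Theorem 10] are about $nr_X(\delta)+\frac12\ln n$ apart. Later non-asymptotic bounds reduce the gap to a constant, separately for fixed $\epsilon$ [2] and for exponentially small $\epsilon$ [3], [4]. Those constants come from the Berry–Esseen theorem and depend on $\epsilon$ or on its exponent. Our goal is to find the smallest constant in terms of
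$$b\triangleq\ln(p_{\max}/p_{\min}),$$
and to reach it with one formula for all of these error probabilities.

The formula is as follows. Let $\Theta_t$ be a real random variable with density proportional to
$$e^{\theta t}\Big(\sum_x p^{1-\theta}(x)\Big)^{-(n+1)},$$
and choose $t$ so that $\Pr\{\Theta_t<0\}=\epsilon$. We prove that for every $n$ and every $0<\epsilon<1$,
$$nR_n(\epsilon)\ \ge\ n\ln|\mathcal X|+\ln\Pr\{\Theta_t>1\}. \tag{1.1}$$
For binary sources, (1.1) is an equality whenever the optimal code is a Hamming ball with error probability exactly $\epsilon$. For every source, it is tight within $g(b)+O(n^{-1/2})$, uniformly over all $\epsilon\le1/2$ for which the optimal code has at most $|\mathcal X|^n/2$ elements. We then show that $g(b)$ cannot be lowered, for any alphabet size, by a formula that is smooth in $\epsilon$ in the sense of Theorem 5.

The quantiles of $-\ln p(X^n)$ can jump by $b$, so a continuous formula can locate them only to an accuracy of order $b$. For small $b$, the code length can thus be located much more accurately than the information spectrum from which it is computed.

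Section II gives the exact NEP and the resulting size bounds, in a form that also covers conditional entropy and mutual information. Section III treats summands that are not identically distributed, as needed for relative entropy. Section IV contains the coding theorem and the lower bound.

## II. Exact NEP With Respect to Entropy, Conditional Entropy, and Mutual Information

Let $V_1,V_2,\ldots$ be IID copies of a non-constant random variable $V$, and let $S_n=V_1+\cdots+V_n$. The three IID cases of [1] are
$$V=-\ln p(X_1),\qquad V=-\ln p(X_1|Y_1),\qquad V=-\ln\frac{p(Y_1|X_1)}{p(Y_1)}.$$
Define $Z(\theta)\triangleq\mathbf E e^{\theta V}$, and let $\mathcal T$ be the interior of $\{\theta:Z(\theta)<\infty\}$. Suppose that
$$[0,1]\subset\mathcal T. \tag{2.1}$$
Write $\mathbf E_\theta$ for expectation when each $V_i$ is tilted by $e^{\theta V_i}/Z(\theta)$, and let $\sigma^2(\theta)\triangleq(\ln Z)''(\theta)$.

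A *threshold test* is a function $\tau(s)=1\{s>y\}+\gamma1\{s=y\}$ with $0\le\gamma\le1$. Its power function is
$$F(\theta)\triangleq\mathbf E_\theta\,\tau(S_n).$$
Further define
$$\Omega(t)\triangleq\int_{\mathcal T}e^{\theta t}Z(\theta)^{-(n+1)}d\theta .$$
When $\Omega(t)<\infty$, let $\Theta_t$ have density $e^{\theta t}Z(\theta)^{-(n+1)}/\Omega(t)$ on $\mathcal T$ and distribution function $G_t$. Put
$$\alpha(t)\triangleq G_t(0),\qquad \beta(t)\triangleq1-G_t(1).$$

We say that $V$ *has range* $b$ if its essential infimum $a$ and essential supremum $a+b$ are finite. In that case $\mathcal T=\mathbb R$. Let $t_-=(n+1)a$ and $t_+=(n+1)(a+b)$. For $t_-<t<t_+$, the integrand of $\Omega(t)$ decays exponentially at both ends. For every $t$, it is at least $e^{\theta(t-t_-)}$ on $\theta<0$ and at least $e^{\theta(t-t_+)}$ on $\theta>0$. Hence $\Omega$ is finite exactly on $(t_-,t_+)$, and $G_t(\theta)$ tends to $1$ as $t\downarrow t_-$ and to $0$ as $t\uparrow t_+$. We therefore set $G_{t_-}\equiv1$ and $G_{t_+}\equiv0$.

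On $(t_-,t_+)$, define
$$A\triangleq-(\ln\alpha)'=\mathbf E\Theta_t-\mathbf E[\Theta_t|\Theta_t<0],\qquad B\triangleq(\ln\beta)'=\mathbf E[\Theta_t|\Theta_t>1]-\mathbf E\Theta_t. \tag{2.2}$$
Both are positive. In particular, $\alpha(t)=\epsilon$ has exactly one solution for each $0<\epsilon<1$.

**Theorem 1 (Exact NEP).** *Under (2.1), the following hold for every $n\ge1$ and every threshold test.*

*(a) There is a finite nonnegative measure $\nu$ such that for all $\theta\in\mathcal T$,*
$$F'(\theta)=Z(\theta)^{-(n+1)}\int e^{\theta u}\,\nu(du). \tag{2.3}$$

*(b) If $V$ has range $b$ and $na\le y\le n(a+b)$, there is a probability measure $\mu$ on $[y+a,\,y+a+b]$ such that for all real $\theta$,*
$$F(\theta)=\int G_u(\theta)\,\mu(du). \tag{2.4}$$

*(c) Under the assumptions of (b),*
$$\alpha(y+a+b)\le\Pr\{S_n>y\}\le\Pr\{S_n\ge y\}\le\alpha(y+a). \tag{2.5}$$
*The outer inequalities are equalities if $V$ takes two values and $y$ is a possible value of $S_n$.*

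*Proof of Theorem 1:* Differentiation gives
$$F'(\theta)=\mathrm{Cov}_\theta(S_n,\tau(S_n))=n\,\mathrm{Cov}_\theta(V_n,\tau(S_n)).$$
We use $V_{n+1}$ as an independent copy of $V_n$. Let
$$W=n\,(V_n-V_{n+1})^+\,\big[\tau(S_{n-1}+V_n)-\tau(S_{n-1}+V_{n+1})\big].$$
Since $\tau$ is nondecreasing, $W\ge0$. By the symmetry between $V_n$ and $V_{n+1}$,
$$F'(\theta)=\mathbf E_\theta W=Z(\theta)^{-(n+1)}\,\mathbf E\big[We^{\theta S_{n+1}}\big].$$
This is (2.3) with $\nu(du)=\mathbf E[W;\,S_{n+1}\in du]$.

Now let $V$ have range $b$. If $W>0$, then $S_{n-1}+V_{n+1}\le y\le S_{n-1}+V_n$, and so
$$y+a\le y+V_{n+1}\le S_{n+1}\le y+V_n\le y+a+b. \tag{2.6}$$
Thus $\nu$ is carried by $[y+a,y+a+b]$. Integrating (2.3) gives
$$\int\Omega(u)\,\nu(du)=F(\infty)-F(-\infty)\le1,$$
so $\nu$ is also carried by $(t_-,t_+)$. Let $\mu$ consist of $\Omega(u)\nu(du)$, a mass $F(-\infty)$ at $t_-$, and a mass $1-F(\infty)$ at $t_+$. Then $\mu$ is a probability measure, and integrating (2.3) up to $\theta$ gives (2.4).

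It remains to locate the two added masses. As $\theta\to-\infty$, the tilted law of $S_n$ concentrates at $na$. Hence $F(-\infty)>0$ only if $y=na$, in which case $t_-=y+a$. Likewise, $F(\infty)<1$ only if $t_+=y+a+b$. This proves (b).

Since $\alpha$ is decreasing, (2.5) follows from (2.4) with $\theta=0$ and $\gamma\in\{0,1\}$. Suppose that $V$ takes two values, $\gamma=0$, and $y=na+kb$ with $0\le k<n$. Then there are no added masses, and $W>0$ forces $S_{n+1}=y+a+b$. Therefore
$$F=G_{y+a+b}. \tag{2.7}$$
This gives the first equality. The second follows from $\Pr\{S_n\ge y\}=\Pr\{S_n>y-b\}$. The remaining endpoint cases read $0=\alpha(t_+)$ and $1=\alpha(t_-)$. ∎

*Remark 1:* For two-valued $V$, (2.7) is the classical identity between binomial tails and beta integrals. The laws of $\Theta_t$ are the conjugate priors of Diaconis and Ylvisaker [5]. Lindley [6] and Veronese and Melilli [7] studied when a power function is itself a posterior distribution function, which happens only for special families. Theorem 1 shows that, with one additional sample, every family of bounded range gives a mixture over a window of length $b$. The resampling step in the proof is the standard one behind the Margulis–Russo formula.

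We next turn from probabilities to sizes. Define
$$N_n(\epsilon)\triangleq\min\big\{\mathbf E[e^{S_n}(1-\tau)]:\ 0\le\tau\le1,\ \mathbf E\tau\le\epsilon\big\}, \tag{2.8}$$
where $\tau$ ranges over functions of the observations. In the entropy case, $N_n(\epsilon)$ is the smallest size of a set of probability $1-\epsilon$ when fractional membership is allowed. In the mutual information case, it is the Neyman–Pearson quantity used in the channel coding converse of [8]. By the Neyman–Pearson lemma, the minimum is attained by a threshold test, for which
$$F(0)=\epsilon,\qquad N_n(\epsilon)=Z(1)^n\,(1-F(1)). \tag{2.9}$$

For $x>0$, let
$$g(x)\triangleq\max_{0\le q\le1}\big[\ln(1-q+qe^x)-qx\big]=\ln\frac{e^x-1}{x}-1+\frac{x}{e^x-1}. \tag{2.10}$$
This is the logarithm of Specht's ratio [9]. Each function under the maximum has derivative in $[0,1]$ with respect to $x$, so $g$ is nondecreasing and $1$-Lipschitz. Hoeffding's lemma [10] gives $g(x)\le x^2/8$. If a random variable $\xi$ lies in an interval of length $x$, bounding the exponential by its chord gives
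$$\ln\mathbf E e^{\xi}\le\mathbf E\xi+g(x). \tag{2.11}$$

**Theorem 2 (Size Bounds).** *Assume (2.1). Let $n\ge1$, and let $t$ satisfy $\Omega(t)<\infty$ and $\alpha(t)=\epsilon$.*

*(a) We have*
$$N_n(\epsilon)\ge Z(1)^n\beta(t). \tag{2.12}$$
*Equality holds if $V$ takes two values and $\epsilon=\Pr\{S_n>y\}$ for some $y$.*

*(b) If $V$ has range $b$, then with $L\triangleq\mathbf E[\Theta_t|\Theta_t>1]-\mathbf E[\Theta_t|\Theta_t<0]$,*
$$N_n(\epsilon)\le e^{g(Lb)}\,Z(1)^n\beta(t). \tag{2.13}$$

*(c) If, in addition, $\epsilon\le1/2$ and $\beta(t)\le1/2$, then with $v\triangleq(n+1)\min_{0\le\theta\le1}\sigma^2(\theta)$,*
$$L\le1+\frac2{\sqrt v}+\frac{4b}{v}, \tag{2.14}$$
*and, regarding $t$ as a function of $\epsilon$,*
$$\frac{d^2\ln\beta}{d\epsilon^2}\ge-\frac{4\,(2+b\sqrt{n+1})}{\epsilon^2}. \tag{2.15}$$

*Proof of Theorem 2:* Let $F$ be as in (2.9). By (2.3), the ratio
$$\rho(\theta)\triangleq\frac{F'(\theta)}{G_t'(\theta)}=\Omega(t)\int e^{\theta(u-t)}\nu(du)$$
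is convex on $\mathcal T$. The difference $F-G_t$ has a nonnegative limit at the left end of $\mathcal T$, vanishes at $0$, and has a nonpositive limit at the right end. If it were positive at $1$, there would be points $\theta_1<0<\theta_2<1<\theta_3$ with
$$\rho(\theta_1)\le1,\qquad\rho(\theta_2)>1,\qquad\rho(\theta_3)<1.$$
This contradicts convexity. Hence $F(1)\le G_t(1)$, which is (2.12). The equality case follows from (2.7).

For the rest of the proof, $V$ has range $b$. The density of $\Theta_t$ is log-concave, and we need three known properties of such densities.

**Lemma 1.** *Let $\Theta$ have a positive, smooth, log-concave density $\phi$ on $\mathbb R$, and let $e(c)=\mathbf E[\Theta-c\,|\,\Theta>c]$. Then:*

1. *$e(c)$ is nonincreasing in $c$;*
2. *$\mathbf E[(\Theta-c)^2|\Theta>c]\le2e(c)^2$;*
3. *$\mathrm{Var}(\Theta|\Theta>c)\le\mathrm{Var}\,\Theta$.*

*The same statements hold for $-\Theta$.*

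To verify the lemma, note that the hazard rate $h(c)=\phi(c)/\Pr\{\Theta>c\}$ is nondecreasing, because $1/h(c)=\int_0^\infty\phi(c+u)/\phi(c)\,du$. Property 1 follows from $\Pr\{\Theta>c+u|\Theta>c\}=\exp(-\int_c^{c+u}h)$. Property 2 follows from
$$\mathbf E[((\Theta-c)^+)^2]=2\int_c^\infty e(u)\Pr\{\Theta>u\}\,du\le2e(c)\,\mathbf E(\Theta-c)^+ .$$
For property 3, define $\psi$ by $\Pr\{\Theta>\psi(\theta)\}=\Pr\{\Theta>c\}\Pr\{\Theta>\theta\}$. Then $\psi(\Theta)$ has the law of $\Theta$ given $\Theta>c$. Since $\psi(\theta)\ge\theta$, we have $\psi'(\theta)=h(\theta)/h(\psi(\theta))\in(0,1]$. A contraction cannot increase variance, so the lemma holds.

Differentiating (2.2) and using property 3, we get
$$A'=\mathrm{Var}\,\Theta_t-\mathrm{Var}(\Theta_t|\Theta_t<0)\ge0,\qquad B'=\mathrm{Var}(\Theta_t|\Theta_t>1)-\mathrm{Var}\,\Theta_t\le0. \tag{2.16}$$
Thus $\alpha$ and $\beta$ are log-concave. With $A$ and $B$ evaluated at $t$,
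$$\alpha(u)\le\alpha(t)e^{-A(u-t)},\qquad\beta(u)\le\beta(t)e^{B(u-t)}.$$
By continuity, these inequalities hold on all of $[t_-,t_+]$.

Let $t+\xi$ have the law $\mu$ of Theorem 1, so that $\xi$ lies in an interval of length $b$. From (2.4) and $F(0)=\alpha(t)$,
$$w\triangleq\mathbf Ee^{-A\xi}\ge1,\qquad 1-F(1)\le\beta(t)\,\mathbf Ee^{B\xi}.$$
Let $\tilde{\mathbf E}$ denote expectation after tilting by $e^{-A\xi}/w$. Since $\tilde{\mathbf E}e^{A\xi}=1/w$, Jensen's inequality gives $\tilde{\mathbf E}\xi\le-(\ln w)/A$. Using $L=A+B$ and (2.11),
$$\mathbf Ee^{B\xi}=w\,\tilde{\mathbf E}e^{L\xi}\le w^{1-L/A}e^{g(Lb)}\le e^{g(Lb)}.$$
This proves (b).

Under the assumptions of (c), the median $m$ of $\Theta=\Theta_t$ lies in $[0,1]$. Let
$$d_+=\mathbf E[\Theta-m|\Theta>m],\qquad d_-=\mathbf E[m-\Theta|\Theta<m],\qquad d=d_++d_-.$$
By property 1, $L\le1+d$.

To bound $d$, write the density of $\Theta$ as $e^{-U}$. Then $U''=(n+1)\sigma^2$. The third central moment of a variable of range $b$ is at most $b$ times its variance in absolute value. Hence $|U'''|\le bU''$ and $U''(\theta)\ge ve^{-b|\theta-m|}$. Using $1-e^{-x}\ge x/(1+x)$, we obtain for $u,u'\ge0$
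$$U'(m+u)-U'(m-u')\ge\frac{v\,(u+u')}{1+b(u+u')}.$$
Let $\Theta'$ be an independent copy of $\Theta$. Integration by parts gives
$$1=\mathrm{Cov}(\Theta,U'(\Theta))=\tfrac12\mathbf E\big[(\Theta-\Theta')(U'(\Theta)-U'(\Theta'))\big]. \tag{2.17}$$
The integrand is nonnegative. With probability $1/2$, the two copies lie on opposite sides of $m$, and their conditional mean distance is then $d$. Since $x^2/(1+bx)$ is convex on $x\ge0$,
$$1\ge\frac v4\cdot\frac{d^2}{1+bd}.$$
Hence $d\le2/\sqrt v+4b/v$, which proves (2.14).

Finally, $d\epsilon/dt=-A\epsilon$. By (2.16),
$$\frac{d^2\ln\beta}{d\epsilon^2}=\frac{B'-BA'/A+AB}{A^2\epsilon^2}\ge-\frac{\mathrm{Var}\,\Theta}{A^2\epsilon^2}\cdot\frac LA. \tag{2.18}$$
Here $A\ge\mathbf E\Theta-\mathbf E[\Theta|\Theta<m]=d/2$. By property 2, $\mathrm{Var}\,\Theta\le d_+^2+d_-^2\le d^2$. The right side of (2.18) is therefore at least $-8(1+1/d)/\epsilon^2$. Moreover,
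$$\mathbf E[U'(\Theta)^2]=\mathbf EU''(\Theta)\le(n+1)b^2/4,$$
so (2.17) and the Cauchy–Schwarz inequality give $1/d\le b\sqrt{n+1}/2$. This proves (2.15). ∎

*Remark 2:* Differentiating a tail probability in the parameter and counting sign changes is the method of Alfers and Dinges [11] and of Zubkov and Serov [12] for the binomial law. Harremoës [13] used it for several other named families. Here it is applied to an arbitrary family, in order to compare two parameter values.

*Remark 3:* Part (a) does not require boundedness. For example, it applies to $V=-\ln p(X_1|Y_1)$ for the binary input Gaussian channel. There $V\ge0$, and $Z(\theta)$ is finite for all $\theta>0$ by [1, Example 2].

## III. Size Bounds With Respect to Relative Entropy

In the NEP with respect to relative entropy [1, Theorem 8], the channel input $x^n$ is fixed. The summands are $V_i=-\ln[p(Y_i|x_i)/q(Y_i)]$ for an output distribution $q$, and they are no longer identically distributed. We show that quadratic accuracy persists in this setting, and that a closed formula attains it if we do not insist on the best constant.

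Let $V_1,\ldots,V_n$ be independent and not all constant, with $V_i\in[a_i,a_i+b]$. Keep the definition (2.8) of $N_n(\epsilon)$. Let
$$K_i(\theta)\triangleq\ln\mathbf Ee^{\theta V_i},\qquad K\triangleq\sum_{i=1}^nK_i .$$
For a fixed $\lambda\in[0,1]$, define
$$D(\theta)\triangleq K(\theta)-K(\lambda)-(\theta-\lambda)K'(\lambda),\qquad s\triangleq\sqrt{K''(\lambda)}.$$
Thus $D(\theta)$ is the relative entropy of the $\lambda$-tilted law with respect to the $\theta$-tilted law. In particular, $D(0)$ is $n$ times the corresponding rate function of [1].

**Theorem 3 (Gaussian Size Formula).** *For every $b_0>0$ there is a constant $C$, depending only on $b_0$, with the following property. If $b\le b_0$, $\lambda\in[0,1]$, and $\epsilon=Q(\sqrt{2D(0)})$, then*
$$\Big|\ln N_n(\epsilon)-K(1)-\ln Q\big(\sqrt{2D(1)}\big)\Big|\le Cb^2\Big(1+\frac1s\Big). \tag{3.1}$$

*Proof of Theorem 3:* Below, $c$ and $C$ denote positive constants depending only on $b_0$, and so do the constants implied by $O(\cdot)$. Let $F$ be the power function of the optimal threshold test, so that $N_n(\epsilon)=e^{K(1)}(1-F(1))$. Define
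$$z(\theta)=\mathrm{sgn}(\theta-\lambda)\sqrt{2D(\theta)},\qquad G(\theta)=1-Q(z(\theta)).$$
Then $G$ is a distribution function and $G(0)=F(0)=\epsilon\le1/2$. The left side of (3.1) equals
$$\eta\triangleq\Big|\ln\frac{1-F(1)}{1-G(1)}\Big|.$$

The range assumption bounds the third and fourth cumulants of each tilted summand, giving
$$|K'''|\le bK'',\qquad|K''''|\le b^2K''. \tag{3.2}$$
Hence $cs^2\le K''\le Cs^2$ on $[-1,1]$, and $D(0),D(1)\le Cs^2$. Since $F'=\mathrm{Cov}_\theta(S_n,\tau)\le\sqrt{K''}$,
$$0\le F(1)-F(0)\le Cs,\qquad0\le G(1)-G(0)\le Cs. \tag{3.3}$$
The Cauchy–Schwarz inequality gives $(1-F(0))^2\le(1-F(1))e^{K(1)+K(-1)}$. As $K(0)=0$, it follows that
$$1-F(1)\ge\tfrac14e^{-Cs^2},\qquad1-G(1)\ge Q(Cs). \tag{3.4}$$

Let $C_0\ge10$ be a sufficiently large constant depending only on $b_0$. If $s\le C_0b$, then (3.3) and (3.4) give $\eta=O(s)=O(b^2/s)$. Assume from now on that $s>C_0b$.

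*Step 1: $F$ is a distribution function.* A variable in an interval of length $b$ with an atom of mass $\pi$ has variance at most $b^2(1-\pi)$. Under the tilt $\theta$, each of the two extreme values of $S_n$ therefore has probability at most $e^{-K''(\theta)/b^2}$.

For large $C_0$, the untilted probability of the smallest value is thus less than $1/2$. Changing measure to the tilt $\lambda$ shows that the untilted probability of the largest value is at most $e^{-D(0)}e^{-s^2/b^2}$. For large $C_0$, this is less than $\epsilon$, because
$$\epsilon\ge\frac{c\,e^{-D(0)}}{1+s}\ge\frac{c\,e^{-D(0)}}{1+b_0s/b}.$$
Consequently the threshold $y$ lies strictly between the extreme values. It follows that $F(-\infty)=0$, $F(\infty)=1$, and $F'>0$.

*Step 2: The ratio $\rho=F'/G'$ is nearly linear.* Apply the resampling argument of Theorem 1 to each coordinate. This gives
$$F'(\theta)e^{K(\theta)}=\sum_{i=1}^n\int e^{\theta u-K_i(\theta)}\nu_i(du),$$
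where, as in (2.6), $\nu_i\ge0$ is carried by $[y+a_i,y+a_i+b]$. Each exponent has first derivative in $[y-b,y+b]$ and second derivative in $[-b^2/4,0]$.

The first derivative of $\ln(F'e^K)$ is a weighted mean of the first derivatives of the exponents, so it lies in $[y-b,y+b]$. Its second derivative is their variance plus the mean of the second derivatives, so it lies in $[-b^2/4,b^2]$.

On the other side, $G'=e^{-D}z'/\sqrt{2\pi}$ and $z'=J_1/\sqrt{2J_2}$, where
$$J_1(\theta)=\int_0^1K''(\lambda+u(\theta-\lambda))\,du,\qquad J_2(\theta)=\int_0^1(1-u)K''(\lambda+u(\theta-\lambda))\,du.$$
By (3.2), $|J_j'|\le bJ_j$ and $|J_j''|\le b^2J_j$. Hence $|(\ln z')'|\le3b/2$ and $|(\ln z')''|\le3b^2$.

Let $\chi=\ln\rho$. Since $K-D$ is affine, $|\chi''|\le4b^2$, and $\chi'$ takes its values in an interval of length $5b$. The functions $F$ and $G$ agree at $-\infty$, $0$ and $\infty$, so $\chi$ has a zero on each side of $0$. Therefore $\chi'$ has a zero, and $|\chi'|\le5b$. Thus $|\rho''|\le29b^2\rho$, and Taylor's formula gives
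$$\Big|\frac{\rho(\theta)}{\rho(0)}-1-\chi'(0)\theta\Big|\le15b^2\theta^2e^{5b|\theta|}. \tag{3.5}$$

*Step 3: Conditional moments.* Let $\Theta$ have distribution function $G$. For $x\in\{\lambda,1\}$ and $u\ge0$, we have $D'(x)\ge0$, and hence, for large $C_0$,
$$D(x+u)-D(x)\ge K''(x)\int_0^u(u-r)e^{-br}dr\ge cs^2\min\{u^2,u/b\}\ge su-C.$$
The same bound holds for $D(-u)-D(0)$. Since $e^{r^2/2}Q(r)$ is decreasing,
$$\Pr\{\Theta>x+u\,|\,\Theta>x\}\le Ce^{-su},\qquad\Pr\{\Theta<-u\,|\,\Theta<0\}\le Ce^{-su}.$$

Write $\mathbf E^-$, $\mathbf E^+$ and $\mathbf E^1$ for expectation given $\Theta<0$, $\Theta>0$ and $\Theta>1$, respectively. Let $\ell=\lambda+1/s$. Since $5b\le s/2$, the expectation of $e^{5b|\Theta|}$ is at most $C$ in all three cases, and
$$\mathbf E^-[\Theta^2e^{5b|\Theta|}]\le\frac C{s^2},\qquad\mathbf E^+[\Theta^2e^{5b|\Theta|}]\le C\ell^2,\qquad\mathbf E^1[\Theta^2e^{5b|\Theta|}]\le C\Big(1+\frac1s\Big)^2. \tag{3.6}$$
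Because $|\chi'|\le5b$, each of the three conditional means of $\rho(\Theta)/\rho(0)$ lies in $[1/C,C]$. Also, $D(\ell)\le e^{b/s}/2\le1$, so
$$\mathbf E^+\Theta-\mathbf E^-\Theta\ge\ell\,\Pr\{\Theta>\ell\}\ge\ell\,Q(\sqrt2). \tag{3.7}$$

*Step 4: The linear term cancels.* The equality $F(0)=G(0)$ says that $\mathbf E^-\rho(\Theta)=\mathbf E^+\rho(\Theta)=1$. By (3.5) and (3.6),
$$\frac1{\rho(0)}-1=\chi'(0)\,\mathbf E^-\Theta+O(b^2/s^2)=\chi'(0)\,\mathbf E^+\Theta+O(b^2\ell^2).$$
Subtracting and using (3.7) gives $\chi'(0)=O(b^2\ell)$. The first equality then gives $\chi(0)=O(b^2\ell/s)$.

If $s\ge1$, then (3.5) and (3.6) yield
$$\eta=\big|\chi(0)+\ln\mathbf E^1[\rho(\Theta)/\rho(0)]\big|=O(b^2).$$
If $s<1$, then $\rho-1=O(b^2/s^2)$ on $[0,1]$. By (3.3),
$$F(1)-G(1)=\int_0^1(\rho-1)\,dG=O(b^2/s),$$
and (3.4) gives $\eta=O(b^2/s)$. ∎

*Remark 4:* The function $z$ is the signed likelihood root, which is also used in [11]–[13]. Saddlepoint approximations of the Neyman–Pearson tradeoff, with asymptotic error terms, appear in [14]. Dong, Roth and Su [15] proved that the tradeoff curve of $n$ symmetric binary experiments with $b$ of order $n^{-1/2}$ is within $O(1/n)$ of a Gaussian curve, which is faster than the Berry–Esseen rate. When $b=O(n^{-1/2})$ and $s$ is bounded below, Theorem 3 gives a relative error $O(1/n)$ on the part $0\le\lambda\le1$ of the curve. It needs neither symmetry, nor binary alphabets, nor identical distributions.

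## IV. Application to Fixed Rate Source Coding

Return to the source of Section I and take $V=-\ln p(X_1)$. Then $V$ has range $b$, $Z(\theta)=\sum_xp^{1-\theta}(x)$, and $Z(1)=|\mathcal X|$. The variance $\sigma^2(\theta)$ is the tilted information variance $\sigma_H^2(X,\theta)$ of [1]. Define
$$M_n(\epsilon)\triangleq|\mathcal X|^n\beta(t),\qquad\text{where }\alpha(t)=\epsilon,$$
and let $L$ and $v$ be as in Theorem 2.

**Theorem 4 (Fixed Rate Coding).** *For every non-uniform IID source with a finite alphabet and every $n\ge1$, the following hold.*

*(a) For every $0<\epsilon<1$,*
$$M_n(\epsilon)\le e^{nR_n(\epsilon)}\le\big\lceil e^{g(Lb)}M_n(\epsilon)\big\rceil. \tag{4.1}$$
*The first inequality is an equality if $p$ takes two values and $\epsilon=\Pr\{-\ln p(X^n)>y\}$ for some $y$.*

*(b) If $0<\epsilon\le1/2$ and $M_n(\epsilon)\le|\mathcal X|^n/2$, then*
$$0\le nR_n(\epsilon)-\ln M_n(\epsilon)\le g(b)+\frac{2b}{\sqrt v}+\frac{4b^2}{v}+2p_{\max}^n. \tag{4.2}$$

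*(c) Let $b\le b_0$, $\lambda\in[0,1]$, $\delta=(\ln Z)'(\lambda)-H(X)$, and $\epsilon=Q(\sqrt{2nr_X(\delta)})$. With $C$ as in Theorem 3, $nR_n(\epsilon)$ differs from*
$$n\ln|\mathcal X|+\ln Q\Big(\sqrt{2n\,[\ln|\mathcal X|-H(X)-\delta+r_X(\delta)]}\Big) \tag{4.3}$$
*by at most $Cb^2\big(1+1/(\sqrt n\,\sigma(\lambda))\big)+2p_{\max}^n$.*

*Proof of Theorem 4:* The minimum in (2.8) is attained by taking sequences in order of decreasing probability, with at most one taken fractionally. An optimal code takes that last sequence in full. Hence
$$e^{nR_n(\epsilon)}=\lceil N_n(\epsilon)\rceil, \tag{4.4}$$
and (a) follows from Theorem 2.

Since $N_n(\epsilon)\ge(1-\epsilon)p_{\max}^{-n}$, the rounding in (4.4) changes the logarithm by at most $2p_{\max}^n$ when $\epsilon\le1/2$. Part (b) now follows from (2.12)–(2.14) and the Lipschitz property of $g$.

For (c), apply Theorem 3 with $K=n\ln Z$. Then $D(0)=nr_X(\delta)$ and $D(1)=K(1)-K'(\lambda)+D(0)$, which gives (4.3). ∎

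*Example 1 (Ternary Source):* Let $p=(1/2,1/3,1/6)$ and $n=1000$, so that $b=\ln3$ and $g(b)\approx0.148$. For $0\le\theta\le1$, the tilted probabilities of the first and last letters are at least $1/3$ and $1/6$. Hence $\sigma^2(\theta)\ge b^2/9$. By (2.14), $Lb<1.325$, and so $g(Lb)<0.22$. Throughout the range of part (b), the optimal number of codewords therefore lies between $M_n(\epsilon)$ and $\lceil1.25\,M_n(\epsilon)\rceil$.

We now show that the constant $g(b)$ cannot be reduced. A *two-level source* has $k_0\ge1$ letters of equal probability and $k_1\ge1$ letters that are each $e^b$ times less probable. Such sources exist for every alphabet size at least $2$ and every $b>0$. Let $\pi$ be the total probability of the less probable letters, so that $k_1/k_0=e^b\pi/(1-\pi)$. Define
$$\epsilon_k\triangleq\sum_{j>k}\binom nj\pi^j(1-\pi)^{n-j},\qquad b_k\triangleq b+\ln\frac{(n+1-k)\pi}{k(1-\pi)}.$$

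**Theorem 5 (Limit of Accuracy).** *Let $\mathcal E\subset(0,1/2]$ be a fixed closed interval of positive length.*

*(a) For a two-level source, let $1\le k\le n-1$ satisfy $b_k>0$, and let $\kappa\ge0$. Suppose that on $[\epsilon_k,\epsilon_{k-1}]$ the function $f$ is twice differentiable, $f''\ge-\kappa$, and $f\le nR_n$. Then*
$$\sup_{\epsilon_k\le\epsilon\le\epsilon_{k-1}}\big[nR_n(\epsilon)-f(\epsilon)\big]\ge g(b_k)-\frac\kappa8(\epsilon_{k-1}-\epsilon_k)^2. \tag{4.5}$$

*(b) For a fixed two-level source, suppose that $f_n\le nR_n$ and $f_n''\ge-\kappa_n$ on $\mathcal E$, where $\kappa_n\ge0$. Then*
$$\sup_{\epsilon\in\mathcal E}\big[nR_n(\epsilon)-f_n(\epsilon)\big]\ge g(b)-O\Big(\frac1{\sqrt n}+\frac{\kappa_n}n\Big). \tag{4.6}$$

*(c) For every fixed non-uniform source with a finite alphabet, $f_n=\ln M_n$ satisfies the two conditions on $f_n$ in (b) with $\kappa_n=O(\sqrt n)$, and*
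$$\sup_{\epsilon\in\mathcal E}\big[nR_n(\epsilon)-f_n(\epsilon)\big]\le g(b)+O\Big(\frac1{\sqrt n}\Big). \tag{4.7}$$

*Proof of Theorem 5:* At error probability $\epsilon_k$, the optimal code consists of the sequences with at most $k$ of the less probable letters. Its size is
$$T_k=\sum_{j\le k}\omega_j,\qquad\omega_j=\binom njk_1^jk_0^{n-j}.$$
For $1\le j\le k$,
$$\frac{\omega_j}{\omega_{j-1}}=\frac{(n+1-j)k_1}{jk_0}\ge e^{b_k}.$$
Summing over $j$ gives $x\triangleq\ln(T_k/T_{k-1})\ge b_k$.

Let $\epsilon=(1-q)\epsilon_{k-1}+q\epsilon_k$ with $0\le q\le1$. The sequences added between the two codes are equiprobable. Hence, by (4.4),
$$nR_n(\epsilon)\ge\ln\big[(1-q)T_{k-1}+qT_k\big]=\ln T_{k-1}+\ln(1-q+qe^x).$$
On the other hand, $f(\epsilon)+\kappa\epsilon^2/2$ is convex, and $f\le nR_n$ at both endpoints. Therefore
$$f(\epsilon)\le\ln T_{k-1}+qx+\frac\kappa8(\epsilon_{k-1}-\epsilon_k)^2.$$
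Subtract and maximize over $q$. By (2.10) and $g(x)\ge g(b_k)$, this proves (a).

By the de Moivre–Laplace theorem, for all large $n$ there is a $k=n\pi+O(\sqrt n)$ such that $[\epsilon_k,\epsilon_{k-1}]\subset\mathcal E$. For this $k$, we have $\epsilon_{k-1}-\epsilon_k=O(n^{-1/2})$ and $b_k=b+O(n^{-1/2})$. Thus (b) follows from (a).

Finally, $H(X)<\ln|\mathcal X|$. By (4.1) and the source coding theorem, $M_n(\epsilon)\le|\mathcal X|^n/2$ on $\mathcal E$ for all large $n$. Part (c) then follows from (2.15) and (4.2). ∎

*Remark 5:* An expansion
$$nH(X)+\sqrt n\,\sigma(0)Q^{-1}(\epsilon)-\tfrac12\ln n+c_0(\epsilon)+c_1(\epsilon)n^{-1/2}+\cdots$$
with finitely many smooth coefficients has second derivative $O(\sqrt n)$ on $\mathcal E$. Subtracting a constant turns a smooth achievability bound or approximation into a smooth converse. So, for two-level sources, no number of such terms reduces the gap between the two bounds below $g(b)-o(1)$, or the approximation error below $g(b)/2-o(1)$.

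The same applies to (4.3). Apart from a constant, it has the form $\ln Q(\sqrt u)$ with $u=n\Psi(Q^{-1}(\epsilon)/\sqrt n)$, where $\Psi$ is smooth and positive near $0$. The first two derivatives of $\ln Q(\sqrt u)$ are $O(1)$ and $O(1/u)$, so (4.3) also has second derivative $O(\sqrt n)$ on $\mathcal E$. Since $g(b)\sim b^2/8$ as $b\to0$, the order $b^2$ in Theorem 3 is the best possible.

*Remark 6:* The optimality in Theorem 5 is a worst case statement over sources with a given $b$, and its lower bound is proved at constant error probabilities. For a fixed source with non-lattice $-\ln p(X_1)$ and a fixed $\epsilon$, Strassen's expansion [16] has error $o(1)$; see also [17], [18]. That lattice distributions affect the constant term has been known since [16] and [19], and Theorem 5(a) is an elementary finite length form of this effect. Those expansions are asymptotic and give no guarantee at a specified $n$. Theorems 4 and 5 show that explicit bounds, valid at every block length, need lose no more than the lattice effect of a two-level source plus the remainder in (4.2), uniformly over the error probabilities covered by Theorem 4(b).
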